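# ITERATION BOUNDS IN TERMS OF THE PARAMETER FOR THE KANZOW–KLEINMICHEL NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The NCP-functions of Kanzow and Kleinmichel depend on a parameter $\lambda\in(0,4)$. We ask how the global behaviour of the associated Newton method with Armijo line search depends on $\lambda$ when the problem is kept fixed. For problems with a locally Lipschitz P-matrix Jacobian, we show that a compact set without solutions contains $O(\lambda^{-1/2}+(4-\lambda)^{-1})$ iterates, and that neither exponent can be improved in the worst case. If the Jacobians are diagonally stable, in particular if the problem is strongly monotone, the first term can be replaced by $\log^n(4/\lambda)$, where $n$ is the dimension. In this smaller class at least one logarithm is needed, and the second term remains sharp.

**Key Words:** Nonlinear complementarity problems, semismooth Newton method, Armijo rule, iteration bounds, P-matrices, diagonal stability.

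## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the *nonlinear complementarity problem* asks for a vector $x$ with

$$x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0\qquad\forall i\in I:=\{1,\dots,n\}.$$

Kanzow and Kleinmichel [11] rewrite it as the equation $\Phi_\lambda(x)=0$, where $\Phi_{\lambda,i}(x):=\varphi_\lambda(x_i,F_i(x))$ and

$$\varphi_\lambda(a,b):=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad\lambda\in(0,4).$$

The value $\lambda=2$ gives the function of Fischer [9], and the limit $\lambda\to0$ gives $-2\min\{a,b\}$. As in De Luca, Facchinei and Kanzow [5], the equation is solved by Newton's method with an Armijo line search on $\Psi_\lambda:=\frac12\|\Phi_\lambda\|^2$.

The convergence theorem in [11] reads the same for every $\lambda$, but the experiments reported there distinguish between the values. They suggest that $\lambda=2$ is best far from a solution and that small values are faster close to one, so the implementation lowers $\lambda$ to $10^{-8}$ and below. This raises a question: *on a fixed problem, how many iterations can it cost to move $\lambda$ towards either end of its interval?*

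We study this question under the following assumptions.

**(P)** $F$ is differentiable, $F'$ is locally Lipschitz, and every $F'(x)$ is a P-matrix.

**(D)** In addition to (P), every $F'(x)$ is *diagonally stable*, i.e., $WF'(x)$ is positive definite for some positive diagonal matrix $W=W(x)$.

Positive definite matrices, which need not be symmetric, are diagonally stable. So are H-matrices with positive diagonal [4, Section 3.3].

Let $K$ be a compact set containing no solution. We denote by $N_\lambda(K)$ the largest number of iterates that the damped Newton method (Algorithm 4.1 below) can have in $K$, from any starting point. We obtain the following bounds, with constants that depend on the problem and on $K$.

| | $\lambda\to0$ | $\lambda\to4$ |
|---|---|---|
| under (P) | $O(\lambda^{-1/2})$, sharp | $O((4-\lambda)^{-1})$, sharp |
| under (D) | $O(\log^m(1/\lambda))$, sharp for $m=1$ | $O((4-\lambda)^{-1})$, sharp |

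Here $m\le n$ is the largest number of *ties* $x_i=F_i(x)$ at a point of $K$. "Sharp" means that the order is attained for one problem and one set $K$, both independent of $\lambda$.

We know of no earlier iteration bounds in terms of $\lambda$. The usual argument, based on the Lipschitz constant of $\nabla\Psi_\lambda$, guarantees stepsizes of order $\sqrt\lambda\,(4-\lambda)^2$. The bound $O(\lambda^{-1/2})$ is therefore routine, and what is new is its sharpness. The other upper bounds require us to show that the shortest steps are rare.

The closest earlier work concerns the minimum function. Ben Gharbia and Gilbert [1] show that the undamped method can cycle on P-matrices, and our first example uses their cyclic matrices. A line search can stall at ties; remedies are proposed by Harker and Pang [10] and by Dussault, Frappier and Gilbert [8]. Our second example is a quantitative version of this known effect. The bounds in [7], and those of Burke and Xu [2] for a smoothing method, measure the influence of the dimension or of the conditioning. Our third example exploits the familiar sensitivity of residual-based damping to the scaling of the equations, see Deuflhard [6].

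Sections 2 and 3 treat the Newton direction and the stepsize. Section 4 contains the upper bounds, Section 5 the examples, and Section 6 some remaining questions.

As to notation, $\|\cdot\|$ is the Euclidean norm and $E$ is the identity matrix. For $J\subseteq I$, the subvector of $p$ with indices in $J$ is $p_J$, and the same convention applies to vectors of pairs. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $F$, $K$ and the line search parameters, but never on $\lambda$ or on the iterates.

## 2 Properties of the Newton Direction

In Sections 2–4 we assume (P). We fix a compact neighbourhood $K'$ of $K$ that contains no solution and no point with more than $m$ ties. Put

$$\theta:=\sqrt\lambda/2,\qquad\varepsilon:=1-\theta^2=(4-\lambda)/4,\qquad r(u,v):=\sqrt{\varepsilon u^2+\theta^2v^2}.$$

With $u_i:=x_i-F_i(x)$, $v_i:=x_i+F_i(x)$ and $z_i:=(u_i,v_i)$, we have $\Phi_{\lambda,i}(x)=r(z_i)-v_i$. The proof of [11, Lemma 3.6] gives

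$$\varepsilon\,|\min\{a,b\}|\le|\varphi_\lambda(a,b)|\le4\,|\min\{a,b\}|,\tag{1}$$

and hence

$$c\varepsilon\le\|\Phi_\lambda(x)\|\le C\qquad\forall x\in K'.\tag{2}$$

For $\delta\in[-1,1]^n$ and $M:=F'(x)$, consider the following linear system in $d$:

$$s_i=\delta_ip_i\quad(i\in I),\qquad\text{where } p:=u+(E-M)d,\quad s:=v+(E+M)d.\tag{3}$$

Its matrix is $(E-D)+(E+D)M$ with $D:=\operatorname{diag}(\delta)$. By [11, Proposition 2.7], $D_a+D_bM$ is nonsingular whenever $M$ is a P-matrix and $D_a,D_b$ are nonnegative diagonal matrices with positive definite sum. Thus (3) has a unique solution $d(x,\delta)$. We write $w_i(x,\delta):=(p_i,s_i)$ for the corresponding linear prediction of $z_i$.

Our first result shows that $\lambda$ enters the Newton direction only through $\delta$. For $z=(u,v)\ne0$, let

$$\Delta(z):=\frac{\varepsilon u}{r(z)-\theta^2v}=\frac{u\,(r(z)+\theta^2v)}{u^2+\theta^2v^2}.\tag{4}$$

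The two expressions agree because $r(z)^2-\theta^4v^2=\varepsilon(u^2+\theta^2v^2)$.

**Lemma 2.1** *For every $H$ in Clarke's generalized Jacobian $\partial\Phi_\lambda(x)$, the equation $Hd=-\Phi_\lambda(x)$ is equivalent to (3) for some $\delta\in[-1,1]^n$ with $\delta_i=\Delta(z_i)$ whenever $z_i\ne0$. Moreover:*

*(a) If $u\ne0$, then $|\Delta(z)-\operatorname{sgn}u|\le3\theta\|z\|/|u|$.*

*(b) If $\lambda\ge2$ and $z,z'\neq0$, then $|\Delta(z)|\le4r(z)/\|z\|$ and $|\Delta(z)-\Delta(z')|\le C\|z-z'\|/\|z\|$.*

**Proof.** By the chain rule [3], the $i$th row of $H$ is $\xi\nabla u_i^T+(\chi-1)\nabla v_i^T$, where $(\xi,\chi)$ is a subgradient of the norm $r$ at $z_i$. Since $r(\pm1,\pm1)=1$ and $r(0,\pm1)=\theta$, we have

$$\xi u_i+\chi v_i=r(z_i),\qquad|\xi|+|\chi|\le1,\qquad|\chi|\le\theta.\tag{5}$$

The $i$th Newton equation therefore reads $\xi p_i=(1-\chi)s_i$, and we put $\delta_i:=\xi/(1-\chi)$. Then $|\delta_i|\le1$ and $|\delta_i-\xi|\le\theta$. If $z_i\ne0$, then $(\xi,\chi)=(\varepsilon u_i,\theta^2v_i)/r(z_i)$, so that $\delta_i=\Delta(z_i)$.

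From (5) and $r(z)\ge\varepsilon|u|$ we get $1\ge\xi\operatorname{sgn}u\ge1-\theta^2-\theta|v|/|u|$, which gives (a).

If $\lambda\ge2$, the last denominator in (4) is at least $\|z\|^2/2$. Together with $\theta^2|v|\le r(z)$, this gives the first bound in (b). It also shows that $\Delta$ is Lipschitz on the unit circle, uniformly in $\lambda$. The second bound follows because $\Delta$ is positively homogeneous of degree zero. □

**Lemma 2.2** *The functions $d$ and $w$ are bounded on $K'\times[-1,1]^n$, and on this set*

$$\|w(x,\delta)-w(x',\delta')\|\le C\Big(\|x-x'\|+\sum_{i\in I}|p_i(x,\delta)|\,|\delta_i-\delta_i'|\Big).$$

**Proof.** By compactness, the matrices in (3) have uniformly bounded inverses. Hence $d$ and $w$ are bounded, and they are Lipschitz in $x$ uniformly in $\delta$. Finally, $d(x,\delta)$ satisfies the system belonging to $(x,\delta')$ up to the residuals $(\delta_i-\delta_i')p_i(x,\delta)$. □

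The next lemma is the basis of both counting arguments in Section 4. It says that varying some components of $\delta$ cannot reverse the corresponding part of the prediction.

**Lemma 2.3** *Let $x\in K'$, $J\subseteq I$ and $\bar\delta\in[-1,1]^n$. Let $\mathcal D$ be the set of all $\delta\in[-1,1]^n$ that agree with $\bar\delta$ outside $J$.*

*(a) There are a vector $\ell$ with $\|\ell\|\le1$ and a number $f\ge0$ such that*

$$\ell^Tw_J(x,\delta)=f\quad\text{and}\quad\|w_J(x,\delta)\|\le Cf\qquad\forall\delta\in\mathcal D.$$

*(b) If (D) holds, there is a vector $\ell$ with $\|\ell\|\le1$ such that*

$$\ell^Tp_J(x,\delta)\ge c\,\|p_J(x,\delta)\|\qquad\forall\delta\in\mathcal D.$$

**Proof.** (a) Let $d$ range over all vectors that satisfy $s_i=\bar\delta_ip_i$ for $i\notin J$. The vectors $(p_i,s_i)_{i\in J}$ then form an affine space, which contains $w_J(x,\delta)$ for every $\delta\in\mathcal D$. Let $w'_J$ be its element of least norm, obtained from $d'$, say. Put $f:=\|w'_J\|$ and $\ell:=w'_J/f$, with $\ell:=0$ if $f=0$. Then $\ell^Tw_J=f$ on the whole affine space.

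For $\delta\in\mathcal D$, the vector $d'$ satisfies (3) up to a residual of norm at most $2f$. Hence $\|d(x,\delta)-d'\|\le Cf$, and the second assertion follows.

(b) Cover $K'$ by finitely many open sets on each of which one scaling matrix works. This shows that we may choose $W=\operatorname{diag}(W_i)$ with $c\le W_i\le C$ and $h^TWMh\ge c\|h\|^2$ for all $h$.

Let $\delta^\circ\in\mathcal D$ be the element with $\delta^\circ_J=0$, and let $d^\circ,p^\circ,s^\circ$ belong to it. For $\delta\in\mathcal D$ and $h:=d(x,\delta)-d^\circ$, we have

$$4h^TWMh=\sum_{i\in I}W_i\big[(s_i-s_i^\circ)^2-(p_i-p_i^\circ)^2\big].$$

The terms with $i\notin J$ are nonpositive. For $i\in J$, we have $s_i^\circ=0$ and $s_i^2\le p_i^2$. Since $\|p-p^\circ\|\le C\|h\|$, we obtain

$$2\sum_{i\in J}W_ip_i^\circ p_i\ \ge\ \sum_{i\in J}W_i(p_i^\circ)^2+c\,\|p_J-p_J^\circ\|^2\ \ge\ c\,\big(\|p_J^\circ\|^2+\|p_J\|^2\big).$$

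If $p_J^\circ=0$, this forces $p_J=0$, and we take $\ell:=0$. Otherwise we normalize the vector $(W_ip_i^\circ)_{i\in J}$. □

## 3 Properties of the Stepsize

Fix $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. By [11, Theorem 3.1], $\Psi_\lambda$ is continuously differentiable with $\nabla\Psi_\lambda(x)=H^T\Phi_\lambda(x)$ for all $H\in\partial\Phi_\lambda(x)$. The *Armijo stepsize* for a Newton direction $d$ is therefore the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$\Psi_\lambda(x+td)-(1-2\sigma t)\Psi_\lambda(x)\le0.\tag{6}$$

We first compute the residual along $d$. We abbreviate $\Phi_i:=\Phi_{\lambda,i}(x)$ and $r_i:=r(z_i)$.

**Lemma 3.1** *For $x\in K'$ and $t\in[0,1]$, we have*

$$\Phi_{\lambda,i}(x+td)=(1-t)\Phi_i+e_i+O(t^2),\qquad e_i:=\sqrt{A_i^2+B_i^2}-A_i,$$

*where $A_i:=(1-t)r_i+t\delta_ip_i$ and $B_i^2:=\varepsilon(1-\delta_i^2)t^2p_i^2$. The remainder is uniform in $x$ and $\lambda$, and it vanishes if $F$ is affine. If $t\le1/2$, then*

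$$0\le e_i\le3t|p_i|,\qquad r_ie_i\le12t^2p_i^2,\tag{7}$$

$$r_ie_i+e_i^2\le3\varepsilon t^2p_i^2\qquad\text{provided that }4t|\delta_ip_i|\le r_i.\tag{8}$$

**Proof.** At $x+td$, the pair $z_i$ has the value $(1-t)z_i+tw_i+O(t^2)$. In the inner product belonging to $r$, the product of $z_i$ and $w_i$ is $r_i(\xi p_i+\chi s_i)=r_is_i$. Also $r(w_i)^2=s_i^2+\varepsilon(1-\delta_i^2)p_i^2$. Hence

$$r((1-t)z_i+tw_i)^2=A_i^2+B_i^2.$$

Taking the square root and subtracting $(1-t)v_i+ts_i$ gives the formula.

Clearly $0\le e_i\le|B_i|+2\max\{-A_i,0\}\le3t|p_i|$. If $4t|\delta_ip_i|\le r_i$, then $A_i\ge r_i/4$. Thus $e_i^2\le B_i^2$ and $r_ie_i\le4A_ie_i\le2B_i^2$, which proves (8) and the second bound in (7) in this case. Otherwise $r_i<4t|p_i|$, and that bound follows from the first one. □

We can now identify the cause of a short step. For small $\lambda$ it is a component close to a tie. For large $\lambda$ it is either a small residual or a pair $z_i$ close to the origin.

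**Proposition 3.2** *There is a constant $c_1\in(0,1)$ such that, for $x\in K'$ and $a:=\|\Phi_\lambda(x)\|$, the Armijo stepsize $t$ has the following properties.*

*(a) If $\lambda\le2$, then $t\ge c_1\theta$. Moreover, either $t\ge c_1$, or there is an index $i$ with $|p_i|\ge c_1$ and $c_1|u_i|\le t$.*

*(b) If $\lambda\ge2$, then either $t\ge c_1a$, or there is an index $i$ with $c_1\|z_i\|\le t|p_i|$ and $c_1a^2\le tp_i^2$.*

**Proof.** Since $a\le C$, we may assume that $t':=t/\beta\le1/2$. Then $t'$ violates (6). We have $(1-t')^2\le1-2\sigma t'-t'/2$, so Lemma 3.1 gives

$$\sum_{i\in I}\big(|\Phi_i|e_i+e_i^2\big)+C(at'^2+t'^4)>t'a^2/4,\tag{9}$$

with $e_i$ evaluated at $t'$. Note that $|\Phi_i|\le r_i+|v_i|\le2r_i/\theta$.

(a) Here $a\ge c$ by (2), and $r_i\ge|u_i|/\sqrt2$. By (7), we have $e_i^2\le Ct'^2$ and

$$|\Phi_i|e_i\le C\min\{t'|p_i|,\ t'^2/\theta,\ t'^2/|u_i|\}.$$

By (9), either $t'\ge c$, or $|\Phi_i|e_i\ge ct'$ for some $i$. In both cases the assertions follow.

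(b) Here $|\Phi_i|\le3r_i$, and $\varepsilon\le Ca$ by (2). Suppose that $t<c_1a$. If $c_1$ is small enough, then (9) yields an index $i$ with

$$r_ie_i+e_i^2>t'a^2/(24n)\ge3\varepsilon t'^2p_i^2.$$

The first inequality and (7) give $t'p_i^2\ge ca^2$. By (8), we also have $r_i<4t'|\delta_ip_i|$. Lemma 2.1 (b) then gives $\|z_i\|\le16t'|p_i|$, which is trivial if $z_i=0$. Decreasing $c_1$ if necessary completes the proof. □

## 4 Algorithm and Iteration Bounds

We study the following method.

**Algorithm 4.1** *(Damped Newton Method)*

(S.0) Choose $x^0\in\mathbb R^n$ and parameters $\lambda_k\in(0,4)$, and set $k:=0$.

(S.1) If $x^k$ solves the complementarity problem, stop.

(S.2) Choose $H_k\in\partial\Phi_{\lambda_k}(x^k)$ and solve $H_kd^k=-\Phi_{\lambda_k}(x^k)$.

(S.3) Let $t_k$ be the Armijo stepsize for $\Psi_{\lambda_k}$.

(S.4) Set $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

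The quantity $N_\lambda(K)$ refers to the constant choice $\lambda_k=\lambda$. A superscript $k$ marks the quantities of Section 2 at iteration $k$. Whenever $x^k\in K'$, we have

$$z^{k+1}=(1-t_k)z^k+t_kw^k+O(t_k^2),\qquad\|x^{k+1}-x^k\|+\|z^{k+1}-z^k\|\le Ct_k.\tag{10}$$

A *run* is a finite, possibly empty, set $R$ of consecutive indices $k$ with $x^k\in K'$. Its *length* is $\tau(R):=\sum_{k\in R}t_k$. For $T>0$, a greedy subdivision splits $R$ into at most $1+\tau(R)/T$ runs of length at most $T$, each followed by at most one leftover index. We call this *cutting $R$ at $T$*.

We begin with small parameters.

**Lemma 4.2** *Assume (D). A run of length at most $1$ on which $\lambda\le\lambda_k\le2$ has at most $C\log^m(4/\lambda)$ elements.*

**Proof.** Put $L:=\log(4/\lambda)\geq\log 2$ and $\theta:=\sqrt\lambda/2$. Let $\kappa,\rho_0\in(0,1)$ be sufficiently small constants. For $0<\rho\le\rho_0$, we say that a run has *type* $(j,\rho)$ if its length is at most $\kappa\rho$ and, at its first index $l$, the set

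$$J:=\{i\in I\mid|u_i^l|<\rho\}$$

has at most $j$ elements. We show by induction on $j$ that such a run has at most $CL^j$ elements.

By (10), throughout the run we have $|u_i^k|\le2\rho$ for $i\in J$, while for $i\notin J$ the number $u_i^k$ keeps its sign and $|u_i^k|\ge\rho/2$. Since $t_k\le\kappa\rho<c_1\rho/2$, Proposition 3.2 (a) gives

$$\sqrt{\lambda_k}\le C\kappa\rho\quad\text{and}\quad\|p_J^k\|\ge c_1.$$

In particular, runs of type $(0,\rho)$ are empty.

Now let $j\ge1$. Lemma 2.1 (a) gives $|\delta_i^k-\operatorname{sgn}u_i^l|\le C\kappa$ for $i\notin J$. Apply Lemma 2.3 (b) at $x^l$, with $\bar\delta_i:=\operatorname{sgn}u_i^l$ for $i\notin J$. By Lemma 2.2, the resulting vector $\ell$ satisfies $\ell^Tp_J^k\ge c-C\kappa$ on the run. For $g_k:=\ell^Tu_J^k$, relation (10) therefore yields

$$g_{k+1}-g_k\ge(c-C\kappa-C\rho_0)\,t_k\ge ct_k/2.\tag{11}$$

Since $|g_k|\le2\sqrt n\rho$, the numbers $g_k$ meet at most $CL$ of the intervals

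$$[-\theta,\theta],\qquad\pm(b,2b]\quad\text{with } b\in\{\theta,2\theta,4\theta,\dots\}.$$

By (11), the indices belonging to one interval form a run. After removing its last index, this run has length at most $C\theta$ or $Cb$, respectively. In the first case it has at most $C$ elements, since $t_k\ge c_1\theta$.

In the second case put $\rho':=b/(4\sqrt n)\le\rho/2$. At each index of this run, some $i\in J$ has $|u_i^k|>b/\sqrt n$, so at most $j-1$ components satisfy $|u_i^k|<\rho'$. Cutting at $\kappa\rho'$ thus produces at most $C$ runs of type $(j-1,\rho')$ and at most $C$ leftover indices. This completes the induction.

By compactness, if $\rho_0$ is small, then at most $m$ components satisfy $|u_i|<\rho_0$ at any point of $K'$. Cutting the given run at $\kappa\rho_0$ now proves the lemma. □

For large parameters, a component can shorten the step even when its prediction is small. The induction must therefore keep track of the size of the prediction as well.

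**Lemma 4.3** *Let $\lambda_k=\lambda\ge2$ and $a>0$. A run of length at most $1/2$ on which $\|\Phi_\lambda(x^k)\|\ge a$ has at most $C/a$ elements.*

**Proof.** We say that $i$ *blocks* iteration $k$ if

$$c_1\|z_i^k\|\le t_k|p_i^k|\quad\text{and}\quad c_1a^2\le t_k(p_i^k)^2.$$

By Proposition 3.2 (b), an iteration that is not blocked has $t_k\ge c_1a$. It is thus enough to count the blocked ones.

Let $\pi_k\in[1/2,1]$ be the product of the factors $1-t_l$ over the indices $l<k$ of the run, and put $y^k:=z^k/\pi_k$. By (10),

$$y^{k+1}-y^k=\frac{t_k}{\pi_{k+1}}\big(w^k+O(t_k)\big).\tag{12}$$

We call a subrun $R$ *$(J,P,T)$-admissible* if $\tau(R)\le T\le P$ and, for all $l\le k$ in $R$,

$$\|w_J^k\|\le P,\qquad|p_i^k|\,|\delta_i^k-\delta_i^l|\le\frac PT\,(t_l+\dots+t_{k-1})\quad\forall i\notin J.$$

Let $n_j(Q)$ be the largest number of iterations blocked by an element of $J$ in such a subrun, subject to $|J|\le j$ and $P^2T\le Qa^2$. Each of these iterations has $t_k\ge c_1a^2/P^2$, so $n_j(Q)\le Q/c_1$. We claim that

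$$n_j(Q)\le C\sqrt Q.\tag{13}$$

The whole run is $(I,C,1/2)$-admissible, so (13) implies the lemma.

The claim is clear if $j=0$ or $Q\le1$. Assume that it holds for $j-1$, and let $Q>1$. Cut $R$ at $T/\mu$, where the integer $\mu$ will be chosen below. Let $R'$ be one of the at most $\mu+1$ pieces, with first index $l$. Apply Lemma 2.3 (a) at $x^l$ with $\bar\delta:=\delta^l$, and put $g_k:=\ell^Ty_J^k$. Lemma 2.2, admissibility and (12) give, for $k\in R'$,

$$\|w_J^k\|\le C_1\Big(f+\frac P\mu\Big),\qquad g_{k+1}-g_k\ge\frac{t_k}{\pi_{k+1}}\Big(f-C_1\frac P\mu\Big),$$

where $C_1\ge1$ does not depend on $\mu$. Put $C_2:=C_1(2C_1+1)$, and fix $\mu$ with $(\mu+1)C_2\mu^{-3/2}\le1/2$.

Case 1: $f\le2C_1P/\mu$.

Then $R'$ is $(J,C_2P/\mu,T/\mu)$-admissible, so it contributes at most $n_j(C_2^2Q/\mu^3)$ iterations.

Case 2: $f>2C_1P/\mu$.

Then $g_{k+1}-g_k\ge t_kP/\mu$. Put $b_\nu:=2^{-\nu}PT$ and $\bar\nu:=\lceil\log_2Q\rceil$. Divide $R'$ into runs according to which of the intervals

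$$\pm(b_0,\infty),\qquad\pm(b_\nu,2b_\nu]\quad(1\le\nu\le\bar\nu),\qquad[-b_{\bar\nu},b_{\bar\nu}]$$

contains $g_k$. After removing its last index, a run belonging to $b_\nu$ has length at most $2\mu2^{-\nu}T$. The run of the central interval therefore contributes at most $1+2\mu/c_1$ iterations.

Cut each of the other shortened runs at $T':=\kappa2^{-\nu}T$, with a small constant $\kappa\in(0,1)$. This gives at most $C$ pieces. At the first index of a piece, some $i\in J$ has $\|y_i\|>b_\nu/\sqrt n$. By (12), $\|y_i^{k+1}-y_i^k\|\le CPt_k$. Since $PT'=\kappa b_\nu$, we have

$$\|y_i^k\|\ge b_\nu/(2\sqrt n)\quad\text{and}\quad t_k|p_i^k|\le\kappa b_\nu$$

throughout the piece. Hence $i$ blocks none of its iterations. Moreover, $\delta_i^k=\Delta(y_i^k)$, so Lemma 2.1 (b) gives, for $k'\le k$ in the piece,

$$|p_i^k|\,|\delta_i^k-\delta_i^{k'}|\le\frac{CP^2}{b_\nu}(t_{k'}+\dots+t_{k-1})\le\frac P{T'}(t_{k'}+\dots+t_{k-1}).$$

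The piece is thus $(J\setminus\{i\},P,T')$-admissible, and it contributes at most $n_{j-1}(2^{-\nu}Q)$ iterations.

Adding both cases and the leftover indices, we obtain

$$n_j(Q)\le(\mu+1)\,n_j(C_2^2Q/\mu^3)+C\sum_{\nu=0}^{\bar\nu}\big(1+n_{j-1}(2^{-\nu}Q)\big).$$

The sum is at most $C\sqrt Q$ by the induction hypothesis. The number $S:=\sup_{Q>0}n_j(Q)/\sqrt Q$ is finite, since the run is finite and $n_j(Q)\le Q/c_1$. By the choice of $\mu$, it satisfies $S\le S/2+C$. This proves (13). □

The two lemmas lead to our main result.

**Theorem 4.4** *Let $K$ be a compact set containing no solution, and let $m$ be the largest number of ties at a point of $K$. The following bounds hold for all $\lambda\in(0,4)$, with $C$ independent of $\lambda$.*

*(a) Under (P), $N_\lambda(K)\le C\big(\lambda^{-1/2}+(4-\lambda)^{-1}\big)$.*

*(b) Under (D), $N_\lambda(K)\le C\big(\log^m(4/\lambda)+(4-\lambda)^{-1}\big)$.*

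**Proof.** By (10), there is a constant $T_0\in(0,1/2]$ such that iterates starting in $K$ remain in $K'$ as long as the stepsizes add up to at most $T_0$.

We cover the indices $k$ with $x^k\in K$ by disjoint groups. A group begins at the first uncovered index $l$ with $x^l\in K$, and it ends at the first $k$ with $t_l+\dots+t_k>T_0$. Such a $k$ exists because, for fixed $\lambda$, Proposition 3.2 bounds the stepsizes in $K'$ away from zero. Apart from its last index, each group is a run of length at most $T_0$.

Let $a_j$ be the value of $\|\Phi_\lambda\|$ at the last index of the $j$th group. By (2) and (6),

$$c\varepsilon\le a_j\le C,\qquad a_{j+2}\le e^{-\sigma T_0}a_j.$$

If $\lambda\le2$, there are thus at most $C$ groups. Each has at most $C\lambda^{-1/2}$ elements by Proposition 3.2 (a), and at most $C\log^m(4/\lambda)$ elements under (D) by Lemma 4.2.

If $\lambda\ge2$, the $j$th group has at most $C/a_j$ elements by Lemma 4.3, and $\sum_j1/a_j\le C/\varepsilon$. □

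The algorithm in [11] replaces $d^k$ by a gradient step if $\|\Phi_\lambda(x^k)\|^2<\varrho\|d^k\|^q$, for given $\varrho>0$ and $q>2$. By (2) and Lemma 2.2, this never happens in $K'$ if $\varrho\le c(4-\lambda)^2$. Outside $K'$ we have used only that $\Psi_\lambda$ does not increase. For such $\varrho$, Theorem 4.4 therefore applies to that algorithm as well.

Recall that $F$ is a *uniform P-function* if $\max_i(x_i-x_i')(F_i(x)-F_i(x'))\ge c\|x-x'\|^2$ for all $x,x'$. In this case there is a unique solution $x^*$, and $\|\min\{x,F(x)\}\|$ has compact level sets [11, Section 3]. By (1), iterates from a bounded set of starting points then stay in a ball that does not depend on $\lambda\le2$. If $F$ is affine, the same holds for all $\lambda\in(0,4)$, because $x+d(x,\delta)$ depends only on $\delta$. In both situations, Theorem 4.4 bounds the total number of iterates outside a given neighbourhood of $x^*$.

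Finally, we show that under (D) the parameter may be driven to zero at any polynomial rate, regardless of the progress of the iteration.

**Theorem 4.5** *Let $F$ be a uniform P-function satisfying (D). Let $2\ge\lambda_0\ge\lambda_1\ge\dots>0$ with $\log(4/\lambda_k)=o(k^{1/n})$. Then Algorithm 4.1 either stops at $x^*$ or converges to $x^*$.*

**Proof.** Let $\lambda,\lambda'\le2$. The square root in $\varphi_\lambda(a,b)$ is at least $\sqrt2\,\theta\max\{|a|,|b|\}$. The squares of the two roots differ by $4(\theta^2-\theta'^2)ab$. Together with (1), this gives

$$|\varphi_\lambda(a,b)-\varphi_{\lambda'}(a,b)|\le3|\theta-\theta'|\min\{|a|,|b|\}\le6|\theta-\theta'|\,|\varphi_\lambda(a,b)|.$$

Since the parameters are monotone, (6) implies

$$\|\Phi_{\lambda_k}(x^k)\|\le e^{5-\sigma(t_l+\dots+t_{k-1})}\,\|\Phi_{\lambda_l}(x^l)\|\qquad(l\le k).\tag{14}$$

In particular, the sequence is bounded. Suppose that it is infinite, and let $K$ be a compact set with $x^*\notin K$. Group the indices $k\le N$ as in the preceding proof, allowing the last group to be incomplete. By (2) and (14), there are at most $C$ groups. By Lemma 4.2, at most $C\log^n(4/\lambda_N)=o(N)$ of these iterates lie in $K$.

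Hence $x^*$ is an accumulation point. By (14), the residuals tend to zero, so there is no other accumulation point. □

## 5 Lower Bounds

The examples in this section work for arbitrary $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. The first two are affine, and we prepare them with two observations.

Let $F$ be affine, and put $u_i(t):=(1-t)u_i+tp_i$. On bounded sets, $r(z)=|u|+O(\theta)$, and (5) gives $r_i=\delta_iu_i+O(\theta)$. By Lemma 3.1, the left-hand side of (6) therefore equals

$$\sum_{i\in I}\Phi_ie_i-(1-\sigma)t\|\Phi_\lambda(x)\|^2+O(t^2),\qquad e_i=|u_i(t)|-\delta_iu_i(t)+O(\theta).\tag{15}$$

Next, each function $t\mapsto\Phi_{\lambda,i}(x+td)$ is convex and at least $(1-t)\Phi_i$ on $[0,1]$. Suppose that each of them is either affine or positive at $t=0$. Then the left-hand side of (6) is convex on $[0,1]$, and it vanishes at $0$. Consequently, a power $t<1$ of $\beta$ is the Armijo stepsize as soon as $t$ satisfies (6) and $t/\beta$ does not.

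Our first example shows that Theorem 4.4 (b) fails under (P) alone. Three components circle around a triple tie with very short steps, while a fourth supplies the decrease required by (6).

**Theorem 5.1** *Let $n=4$ and*

$$F(x):=(x_1+6x_3+1,\ \ x_2+6x_1+1,\ \ x_3+6x_2+1,\ \ x_4)^T.$$

*Then (P) holds, and there is a compact set $K$ without solutions such that $N_\lambda(K)\ge c\lambda^{-1/2}$ for all sufficiently small $\lambda$.*

**Proof.** Every principal minor of $F'$ is $1$ or $217$, so (P) holds. For $x_4\le0$, we have $\Phi_{\lambda,4}(x)=-(2+2\theta)x_4$. Thus $d_4=-x_4$ and $e_4=0$ when $x_4<0$.

For the rest of the proof, $u,p,\delta,e$ denote the first three components, with indices taken modulo $3$. Since $u_i=-6x_{i-1}-1$, the vector $u$ determines $(x_1,x_2,x_3)$. We have

$$v_i=-\tfrac13(1+u_{i+1})-u_i,\qquad p_i=-1-3(1+\delta_{i-1})p_{i-1},$$

where the second identity uses $x_i+d_i=(p_i+s_i)/2$. We look for a point that is shifted cyclically by a step of size $t$:

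$$(1-t)u+tp=(u_3,u_1,u_2).\tag{16}$$

Write $\theta=\kappa t$ and $u=t(\kappa\zeta_1,\zeta_2,\zeta_3)$. By (4),

$$\delta_1=\frac{\varepsilon\zeta_1}{\sqrt{\varepsilon\zeta_1^2+v_1^2}-\theta v_1},\qquad\delta_i=\frac{\varepsilon\zeta_i}{\sqrt{\varepsilon\zeta_i^2+\kappa^2v_i^2}-\kappa\theta v_i}\quad(i=2,3).$$

These expressions are smooth in $(t,\kappa,\zeta)$ near $t=\kappa=0$, $\zeta=\bar\zeta:=(0,-2,-1)$. For $t=\kappa=0$, they give $\delta_2=\delta_3=-1$ and $p=(-1,\,2+3\delta_1,\,-1)$. Equation (16), divided by $t$, then becomes

$$-1=\zeta_3,\qquad\zeta_2+2+\frac{3\zeta_1}{\sqrt{\zeta_1^2+1/9}}=0,\qquad\zeta_3-1=\zeta_2.$$

The point $\bar\zeta$ solves this system, and the Jacobian there is nonsingular. By the implicit function theorem, (16) has a solution for all small $t,\kappa>0$, with $\zeta\to\bar\zeta$ as $(t,\kappa)\to0$.

We test the stepsizes $\nu t$, $\nu\in\{1,1/\beta\}$, at this point. As $(t,\kappa)\to0$, we have $\Phi_i\to1/3$ for $i\le3$ and $\delta\to(0,-1,-1)$. Moreover,

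$$u(\nu t)=t(-\nu,\ 2\nu-2,\ -1-\nu)+o(t),\qquad e=t(\nu,\ 4\nu-4,\ 0)+o(t).$$

By (15), the left-hand side of (6), divided by $\nu t$, tends to

$$\tfrac13(5-4/\nu)-G(x_4),\qquad G(x_4):=(1-\sigma)\big(\tfrac13+4x_4^2\big),$$

uniformly for bounded $x_4<0$. Choose $b_1<b_2<0$ such that $1/3<G<(5-4\beta)/3$ on $[b_1,b_2]$. Then there is a $\kappa_0>0$ such that $t$ is accepted and $t/\beta\le1$ is rejected whenever $t,\kappa\le\kappa_0$ and $x_4\in[b_1,b_2]$.

For small $\lambda$, let $t$ be the power of $\beta$ with $\beta\kappa_0<\theta/t\le\kappa_0$. Start at the solution of (16), with $x_4^0:=b_1$. The problem is invariant under the cyclic shift, and all four residuals are positive. Hence $t_k=t$ as long as $x_4^k=(1-t)^kb_1\le b_2$. It follows that at least $c/t\ge c\lambda^{-1/2}$ iterates lie in $K:=[-1,0]^3\times[b_1,b_2]$. □

The second example shows that even a strongly monotone problem need not admit a bound independent of $\lambda\le2$.

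**Theorem 5.2** *There are a strongly monotone affine mapping $F:\mathbb R^2\to\mathbb R^2$, depending on $\beta$, and a compact set $K$ without solutions such that $m=1$ and $N_\lambda(K)\ge c\log(1/\lambda)$ for all sufficiently small $\lambda$.*

**Proof.** Let $\omega<1-\beta$ be a power of $\beta$, and choose $\gamma$ with $\gamma(1-\beta/(1-\omega))\ge2$. The mapping

$$F(x):=(\gamma^2x_1,\ \ x_2+\gamma(x_1-1))^T$$

is strongly monotone. Let $K$ be the closed ball of radius $1/2$ about $(1,-1)$. It contains no solution, and only the second component has ties in it. The function $\Phi_{\lambda,1}$ is linear for $x_1\ge0$. On $K$ we thus have $d_1=-x_1$, $e_1=0$, $u_2=\gamma(1-x_1)$ and $p_2=\gamma$.

Put $\alpha_k:=\omega^{k+k_0}$ with a large integer $k_0$, and start at $x_1^0:=\prod_{j\ge0}(1-\alpha_j)^{-1}$, $x_2^0:=-1$. Assume that $t_j=\alpha_j$ for all $j<k$. Then

$$x_1^k=\prod_{j\ge k}(1-\alpha_j)^{-1}=1+\frac{\alpha_k}{1-\omega}+O(\alpha_k^2),\qquad x_2^k=-1+O(\alpha_0).$$

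Let $o(1)$ refer to $\alpha_0\to0$ and $\theta/\alpha_k\to0$, uniformly in $k$. We have $\Phi_\lambda(x^k)=(-2,2)^T+o(1)$, and $\delta_2=-1+o(1)$ by Lemma 2.1 (a). By (15), for $t\in\{\alpha_k,\alpha_k/\beta\}$ the left-hand side of (6), divided by $t$, equals

$$4\gamma\max\Big\{0,\ 1-\frac{\alpha_k}{(1-\omega)t}\Big\}-8(1-\sigma)+o(1).$$

This is negative for $t=\alpha_k$ and positive for $t=\alpha_k/\beta$. For a fixed large $k_0$, we conclude that $t_k=\alpha_k$ and $x^k\in K$ as long as $\alpha_k\ge C\theta$. □

The last example concerns the other end of the interval, where strong monotonicity does not improve the order.

**Theorem 5.3** *Let $n=3$, $g(x):=x_2-\sqrt{1+x_1^2}$ and*

$$F(x):=(x_1,\ \ g(x),\ \ x_3+g(x))^T.$$

*Then $F$ is strongly monotone and satisfies (D). The set $K:=[1/2,1]\times[0,2]\times[-1,1]$ contains no solution, and $N_\lambda(K)\ge c/(4-\lambda)$ for all $\lambda$ sufficiently close to $4$.*

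**Proof.** For all $x$ and $h$, we have

$$h^TF'(x)h\ge\|h\|^2+h_2h_3-|h_1|\,|h_2+h_3|\ge\tfrac12\|h\|^2.$$

On $K$ we have $x_1=F_1(x)>0$, so $K$ contains no solution.

Start at $x^0:=(1,\sqrt2,0)$. Then $\|\Phi_\lambda(x^k)\|\le\|\Phi_\lambda(x^0)\|=2(1-\theta)\le2\varepsilon$ for all $k$. Let $N$ be the first index with $x_1^N\le1/2$, allowing $N=\infty$ for the moment. For $k<N$, we have $x_1^{k+1}=(1-t_k)x_1^k$.

Put $g_k:=g(x^k)$, and let $\hat g_k:=(\delta_2^k-1)p_2^k/2$ be its linear prediction. Near the segment $u=v\in[1,\sqrt2]$, the second expression in (4) is smooth in $(u,v,\theta)$, up to and including $\theta=1$. It attains its maximal value $1$ when $u=v$. Hence there is a constant $C_3$ such that, for small $\varepsilon$,

$$x^k\in K,\quad|g_k|\le3\varepsilon\quad\Longrightarrow\quad|\hat g_k|\le C_3\varepsilon^2.$$

We claim that $|g_k|\le3\varepsilon$ and $|x_3^k|\le C_3\varepsilon^2$ for all $k\le N$. This is clear for $k=0$. Assume it for some $k<N$, so that $x^k\in K$. Since $u_3=-g$, we have $x_3^k+d_3^k=-(1+\delta_3^k)\hat g_k/2$, and therefore $|x_3^{k+1}|\le C_3\varepsilon^2$. The function $\sqrt{1+x_1^2}$ is strongly convex on $[0,1]$, and $|d_1^k|\ge1/2$. Thus

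$$g_{k+1}\le(1-t_k)g_k+t_k\hat g_k-ct_k^2,\tag{17}$$

and in particular $g_{k+1}\le3\varepsilon$. On the other hand,

$$2\varepsilon\ge\Phi_{\lambda,3}(x^{k+1})\ge-v_3^{k+1}=-2x_3^{k+1}-g_{k+1},$$

which gives $g_{k+1}\ge-3\varepsilon$. This proves the claim.

Thus $x^k\in K$ for all $k<N$, and $N$ is finite by Theorem 4.4. The recursion for $x_1^k$ gives $1/2\le\sum_{k<N}t_k\le2$. Summing (17), we obtain

$$c\sum_{k<N}t_k^2\le g_0-g_N+4\varepsilon\sum_{k<N}t_k\le11\varepsilon.$$

The Cauchy–Schwarz inequality now yields $N\ge(\sum_{k<N}t_k)^2/\sum_{k<N}t_k^2\ge c/\varepsilon$. □

## 6 Concluding Remarks

The two ends of the parameter interval behave differently. With diagonally stable Jacobians, approaching the minimum function costs at most a power of $\log(1/\lambda)$, whereas a P-matrix problem in four variables can require order $\lambda^{-1/2}$ iterations. Approaching $\lambda=4$ costs order $(4-\lambda)^{-1}$ in the worst case for both classes. These results agree with the preference for an interior value reported in [11], although they do not single out $\lambda=2$.

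All of these are worst-case statements. The starting points in Section 5 are special, and the one in Theorem 5.1 depends on $\lambda$. We have not controlled the dependence of the constants on the dimension, and we have not analysed the nonmonotone line search or the residual-based update of $\lambda$ used in the experiments of [11].

Two questions remain open. We do not know whether the exponent $m$ in Theorem 4.4 (b) can be reduced when $m\ge2$. Since the example in Theorem 5.3 is nonlinear, we also do not know the exact order as $\lambda\to4$ for linear complementarity problems.

## References

[1] I. Ben Gharbia and J.Ch. Gilbert: *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix.* Mathematical Programming 134, 2012, pp. 349–364.

[2] J. Burke and S. Xu: *Complexity of a noninterior path-following method for the linear complementarity problem.* Journal of Optimization Theory and Applications 112, 2002, pp. 53–76.

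[3] F.H. Clarke: *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[4] R.W. Cottle, J.-S. Pang and R.E. Stone: *The Linear Complementarity Problem.* Academic Press, Boston, 1992.

[5] T. De Luca, F. Facchinei and C. Kanzow: *A semismooth equation approach to the solution of nonlinear complementarity problems.* Mathematical Programming 75, 1996, pp. 407–439.

[6] P. Deuflhard: *Newton Methods for Nonlinear Problems. Affine Invariance and Adaptive Algorithms.* Springer, Berlin, 2004.

[7] J.-P. Dussault, M. Frappier and J.Ch. Gilbert: *A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem.* EURO Journal on Computational Optimization 7, 2019, pp. 359–380.

[8] J.-P. Dussault, M. Frappier and J.Ch. Gilbert: *Polyhedral Newton-min algorithms for complementarity problems.* Mathematical Programming, 2025, doi:10.1007/s10107-025-02219-y.

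[9] A. Fischer: *A special Newton-type optimization method.* Optimization 24, 1992, pp. 269–284.

[10] P.T. Harker and J.-S. Pang: *A damped-Newton method for the linear complementarity problem.* In: E.L. Allgower and K. Georg (eds.): *Computational Solution of Nonlinear Systems of Equations.* AMS, Providence, RI, 1990, pp. 265–284.

[11] C. Kanzow and H. Kleinmichel: *A new class of semismooth Newton-type methods for nonlinear complementarity problems.* Computational Optimization and Applications 11, 1998, pp. 227–251.
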